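# Optimal Constraint Violation Along the Iterates of a Stochastic Quadratic Penalty Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider smooth nonconvex problems with a stochastic objective and stochastic equality and inequality constraints. We assume bounded first derivatives, a smooth squared violation, bounded variance, an objective bounded below, and a standard regularity condition. For each $a\in(0,1/4]$, we give a single-loop method with three samples per iteration whose mean-square constraint violation is $\mathcal O(k^{a-1})$ at every iteration $k$. Its expected KKT residual after $K$ iterations is $\mathcal O(K^{-a})$, with an extra logarithm if $a=1/4$ and $K$ is not fixed in advance. We also prove that, in the worst case over dimensions, any algorithm that finds an $\epsilon$-stationary point incurs total squared violation $\Omega(1/\epsilon)$ at its query points. The two results determine all attainable pairs of feasibility and stationarity exponents.

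**Contents**

1 Introduction, notations and algorithm
 1.1 Introduction · 1.2 Algorithm and notations

2 Analysis
 2.1 Assumptions · 2.2 Comparison with other works · 2.3 Worst-case complexity · 2.4 Proof of the uniform bounds · 2.5 A matching lower bound

A Properties of the hard instance

## 1 Introduction, notations and algorithm

### 1.1 Introduction

Let $\mathcal E$ and $\mathcal I$ partition $[m]=\{1,\dots,m\}$. The problem studied here is

$$
\min_{x\in\mathbb R^n} f(x)=\mathbb E[\bar f(x,\xi^f)]\quad\text{s.t.}\quad c_i(x)=0\ \ (i\in\mathcal E),\qquad c_i(x)\le 0\ \ (i\in\mathcal I),\tag{1}
$$

where $c(x)=\mathbb E[\bar c(x,\xi^c)]\in\mathbb R^m$. Let $\mathcal P:\mathbb R^m\to\mathbb R^m$ keep the coordinates in $\mathcal E$ and replace those in $\mathcal I$ by their positive parts. The constraint violation at $x$ is

$$
\phi(x)=\|\mathcal P(c(x))\|.
$$

The function $\frac12\|\mathcal P(\cdot)\|^2$ is convex, and its gradient $\mathcal P$ is 1-Lipschitz. In particular, $\nabla(\frac12\phi^2)=\nabla c^T\mathcal P(c)$.

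**Definition 1.** A random point $x$ is *$\epsilon$-stationary* if $\mathbb E[\mathcal R(x,\lambda)]\le\epsilon$ for some random $\lambda\in\mathbb R^m$ with $\lambda_i\ge0$ for $i\in\mathcal I$, where

$$
\mathcal R(x,\lambda)=\|\nabla f(x)+\nabla c(x)^T\lambda\|+\phi(x)+\sum_{i\in[m]}|\lambda_ic_i(x)|.\tag{2}
$$

This residual is at least as large as those used in [1, 2].

The main theorem of Guo [1] (see also Curtis, Guo and Robinson [2]) gives two rates for a quadratic penalty method:

$$
\mathbb E[\phi(x_k)^2]=\mathcal O(k^{-1/3})\ \text{ at every iterate},\qquad \text{expected KKT residual }\tilde{\mathcal O}(K^{-1/6}).\tag{3}
$$

The first rate matters whenever samples are collected by operating a system at the current iterate. Repairing the final output does nothing to improve it. We determine how small the violation can be along the whole run.

* **Upper bound (Theorem 1).** Under Assumptions 1–4 below, for any $a\in(0,1/4]$, Algorithm 1 satisfies
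$$
\mathbb E[\phi(x_k)^2]=\mathcal O(k^{a-1})\ \text{ at every iterate},\qquad \mathbb E[\mathcal R(\hat x,\hat\lambda)]=\tilde{\mathcal O}(K^{-a}).\tag{4}
$$
The choice $a=1/4$ replaces the exponents $(\frac13,\frac16)$ in (3) by $(\frac34,\frac14)$. The logarithm appears only for $a=1/4$, and it disappears if $K$ is known. The iteration uses no problem constants, and the mean-square Lipschitz assumption of [1, 2] is not needed.
* **Lower bound (Theorem 2).** On this problem class, with unrestricted dimension, every randomized algorithm that finds an $\epsilon$-stationary point has $\mathbb E\sum_k\phi(z_k)^r=\Omega(\epsilon^{-4+3r/2})$ in the worst case. Here $z_k$ are its query points and $r\in[0,2]$. The bound holds however many samples the algorithm uses.

Consequently, the optimal total squared violation is $\Theta(\epsilon^{-1})$ and the optimal total violation is $\Theta(\epsilon^{-5/2})$. The corresponding bounds from (3) are $\tilde{\mathcal O}(\epsilon^{-4})$ and $\tilde{\mathcal O}(\epsilon^{-5})$. One run of Algorithm 1 attains both optimal orders with the optimal number $\Theta(\epsilon^{-4})$ of samples.

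### 1.2 Algorithm and notations

Fix $a\in(0,1/4]$ and $k_0\in\mathbb N$, and set

$$
\eta_k=k^{a-1},\qquad \rho_k=\eta_k^{-1/2},\qquad \beta_k=\max\{k,k_0\}^{-1/4}.\tag{5}
$$

Let $\Pi$ be the projection onto the closed unit ball of $\mathbb R^n$.

---

**Algorithm 1** Quadratic penalty method with bounded momentum for (1).

**Input:** $x_1$, the sequences (5), and $K\ge\max\{4,k_0\}$.

1. Draw $\xi_0^c$. Set $C_1=\bar c(x_1,\xi^c_0)$ and $v_1=0$.
2. For $k=1,\dots,K$, perform steps 3–7.
3. Independently draw a copy $\xi_k^f$ of $\xi^f$, two copies $\xi_k^c,\xi_k^J$ of $\xi^c$, and $\tau_k$ uniform on $[0,1]$.
4. Set $\lambda_k=\rho_k\mathcal P(C_k)$ and $\omega_k=\eta_k\min\{1+\|\lambda_k\|,\rho_k\}$.
5. Set $\bar d_k=\nabla\bar f(x_k,\xi_k^f)+\nabla\bar c(x_k,\xi_k^c)^T\lambda_k$ and $\Delta_k=-\eta_k(\bar d_k+v_k)$.
6. Set $x_{k+1}=x_k+\Delta_k$, $\ w_k=x_k+\tau_k\Delta_k$, and $v_{k+1}=\Pi(v_k+\beta_k\bar d_k)$.
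7. Set $C_{k+1}=(1-\omega_k)C_k+\omega_k\bar c(x_k,\xi_k^c)+\nabla\bar c(w_k,\xi_k^J)\Delta_k$.

**Output:** Let $T=\lfloor\sqrt K\rfloor$ and $Q=\lfloor K/(2T)\rfloor$. Split the last $QT$ indices of $[K]$ into $Q$ consecutive blocks of length $T$. Choose a block $W$ uniformly at random and return
$$\hat x=x_{\min W},\qquad \hat\lambda=\frac{\sum_{k\in W}\eta_k\lambda_k}{\sum_{k\in W}\eta_k}.$$

---

The direction $\bar d_k$ is the penalty gradient estimate of [1]. The projected momentum $v_k$, its regret analysis, and the evaluation at a random point of the step are taken from Cutkosky, Mehta and Orabona [7]. Adding a plain gradient step to a momentum step is as in [8], and correcting a value estimate with a Jacobian is as in [9].

In Algorithm 1, the plain step enforces feasibility and the momentum provides stationarity. Because the momentum is bounded, it cannot spoil the feasibility estimate. The penalty grows as fast as the reciprocal of the error in $C_k$. At this critical rate, errors in $C_k$ lengthen the steps, and longer steps create new errors. The dependence of $\omega_k$ on $\|\lambda_k\|$ stabilizes this feedback without tuning.

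**Notations.** Norms are Euclidean or spectral, and $\nabla c(x)\in\mathbb R^{m\times n}$. We write $\mathbb E_k$ for expectation conditional on everything drawn before iteration $k$. This information determines $x_k,v_k,C_k,\lambda_k$ and $\omega_k$. Define

$$
\begin{gathered}
\gamma_k=\sqrt{\eta_k}=\eta_k\rho_k=1/\rho_k,\qquad J_k=\nabla c(x_k),\qquad p_k=\mathcal P(c(x_k)),\qquad e_k=C_k-c(x_k),\\
d_k=\mathbb E_k\bar d_k=\nabla f(x_k)+J_k^T\lambda_k,\qquad \mu_k=1+\|\lambda_k\|,\qquad Y_k=\rho_k\phi(x_k),\qquad Z_k=\rho_k\|e_k\|.
\end{gathered}
$$

Then $\eta_k\le\omega_k=\min\{\eta_k\mu_k,\gamma_k\}\le1$ and $\sum_k\gamma_k^3\le\sum_kk^{-9/8}<\infty$. The letter $M$ denotes a constant that depends only on $a$ and on the constants $L,\sigma$ below. Its value may change from line to line. In the analysis, the iteration is continued for all $k\in\mathbb N$.

## 2 Analysis

### 2.1 Assumptions

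The following conditions involve two constants $L,\sigma>0$.

**Assumption 1.** The maps $\nabla f$, $\nabla c$ and $\nabla(\frac12\phi^2)$ are $L$-Lipschitz.

**Assumption 2.** For all $x$, we have $\|\nabla f(x)\|\le L$, $\|\nabla c(x)\|\le L$ and $f(x)\ge f(x_1)-L$. Also $\phi(x_1)\le L$.

**Assumption 3.** At every $x$, the estimates $\nabla\bar f$, $\nabla\bar c$ and $\bar c$ are unbiased for $\nabla f$, $\nabla c$ and $c$. Each has mean-square error at most $L^2$.

**Assumption 4.** For all $x$, we have $\|\nabla c(x)^T\mathcal P(c(x))\|\ge\sigma\phi(x)$.

**Remark 1.** Apart from the lower bound on $f$, these conditions follow from the assumptions of [1]; see Lemma 1 there. The lower bound is used only to bound $\mathbb E f(x_k)$ from below, and it plays the role of the bound on the expected merit values in [1].

We do not assume that $c$ is bounded. Nor do we assume the mean-square Lipschitz condition

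$$
\mathbb E\|\bar c(x,\xi^c)-\bar c(x',\xi^c)\|^2\le L^2\|x-x'\|^2.\tag{6}
$$

For Theorem 1, it suffices that the assumptions hold on a convex set containing the iterates.

### 2.2 Comparison with other works

| | constraints | mean-square Lipschitz | budget or $\epsilon$ fixed in advance | samples | $\mathbb E[\phi(x_k)^2]$ for all $k$ |
|---|---|---|---|---|---|
| [3] | $=$ | $\nabla\bar f,\bar c,\nabla\bar c$ | no | $\tilde{\mathcal O}(\epsilon^{-5})$ | – |
| [4] | $=$ | $\nabla\bar f,\bar c,\nabla\bar c$ | yes | $\mathcal O(\epsilon^{-3})$ | – |
| [5] | $\le$ | none | yes | $\mathcal O(\epsilon^{-7})$ | – |
| [6] | $\le$ | $\bar c$ | yes | $\mathcal O(\epsilon^{-6})$ | – |
| [1] | $=,\le$ | $\bar c$ | no | $\tilde{\mathcal O}(\epsilon^{-6})$ | $\mathcal O(k^{-1/3})$ |
| Theorem 1, $k_0=1$ | $=,\le$ | none | no | $\tilde{\mathcal O}(\epsilon^{-4})$ | $\mathcal O(k^{-3/4})$ |
| Theorem 1, $k_0=K$ | $=,\le$ | none | yes | $\mathcal O(\epsilon^{-4})$ | $\mathcal O(k^{-3/4})$ |

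Table 1: The last two rows use $a=1/4$. A dash means that we know of no such bound. The method of [4] also needs Lipschitz Hessians and uniformly full-rank Jacobians. The method of [5] needs a feasible start. Reference [6] treats weakly convex problems with a different stationarity measure.

The closest results are [1] and its later version [2], which also needs no problem constants. The smaller sample bound of [4] relies on mean-square smoothness of the objective, which is not available here.

Total squared violation is an established criterion in online convex optimization [12]. Barrier methods can keep their iterates feasible with high probability [13]. They need a strictly feasible start, however, and so exclude equality constraints.

### 2.3 Worst-case complexity

**Lemma 1.** Under Assumptions 1–4, the following hold for every $k$:

$$
\|\lambda_k-\rho_kp_k\|\le Z_k,\qquad \mu_k\le1+Y_k+Z_k,\qquad Y_k\le\mu_k+Z_k,\tag{7}
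$$

$$
\|J_k^T\lambda_k\|\ge\sigma\|\lambda_k\|-(\sigma+L)Z_k,\tag{8}
$$

$$
\mathbb E_k\|\bar d_k\|^2\le M\mu_k^2,\qquad\mathbb E_k\|\Delta_k\|^2\le M\eta_k^2\mu_k^2,\tag{9}
$$

$$
\mathbb E_ke_{k+1}=(1-\omega_k)e_k,\qquad \mathbb E_k\|e_{k+1}-(1-\omega_k)e_k\|^2\le M\eta_k^2\mu_k^2.\tag{10}
$$

*Proof.* Since $\mathcal P$ is 1-Lipschitz, (7) holds. Assumption 4 and (7) give
$$\|J_k^T\lambda_k\|\ge\sigma Y_k-LZ_k\ge\sigma(\|\lambda_k\|-Z_k)-LZ_k,$$
which is (8). The estimates $\nabla \bar f$ and $\nabla\bar c$ have second moments at most $4L^2$, and $\|v_k\|\le1$. This gives (9).

By step 7,

$$
e_{k+1}-(1-\omega_k)e_k=\omega_k\big[\bar c(x_k,\xi_k^c)-c(x_k)\big]+\big[\nabla\bar c(w_k,\xi_k^J)\Delta_k-c(x_{k+1})+c(x_k)\big].
$$

The first term has conditional mean zero and second moment at most $L^2\omega_k^2\le L^2\eta_k^2\mu_k^2$. For the second term, condition also on $(\xi_k^f,\xi_k^c)$, which fixes $\Delta_k$. Its mean is then zero, because
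$$\int_0^1\nabla c(x_k+\tau\Delta_k)\Delta_k\,d\tau=c(x_{k+1})-c(x_k).$$
Its second moment is at most $4L^2\|\Delta_k\|^2$. Now (9) yields (10). □

The next two lemmas are conditional on the bounds

$$
\sup_k\mathbb E[Y_k^2+Z_k^2+\mu_k^2]\le M,\qquad\sum_{k=1}^\infty\gamma_k\mathbb E[\omega_kZ_k^2]\le M,\tag{11}
$$

which are proved in Section 2.4. We evaluate the penalty at the estimate $C_k$, and define

$$
\Phi_k=f(x_k)+\tfrac{\rho_k}2\|\mathcal P(C_k)\|^2.
$$

With this merit function, the multiplier error $Z_k$ does not have to tend to zero.

**Lemma 2.** Under Assumptions 1–4 and (11), there are $\delta_k\ge0$ with $\sum_k\delta_k\le M$ such that

$$
\mathbb E\Phi_{k+1}\le\mathbb E\Phi_k-\eta_k\mathbb E[d_k^Tv_k]+\delta_k.\tag{12}
$$

*Proof.* Let $R_k=c(x_{k+1})-c(x_k)-J_k\Delta_k$. We have $C_{k+1}-C_k=c(x_{k+1})-c(x_k)+e_{k+1}-e_k$ and $\omega_k\|e_k\|\le\eta_kZ_k$. Hence (9) and (10) give

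$$
\mathbb E_k[C_{k+1}-C_k]=\mathbb E_k[J_k\Delta_k+R_k]-\omega_ke_k,\qquad \mathbb E_k\|C_{k+1}-C_k\|^2\le M\eta_k^2(\mu_k^2+Z_k^2).
$$

Let $\Phi'_{k+1}$ denote $\Phi_{k+1}$ with $\rho_k$ in place of $\rho_{k+1}$. Apply the quadratic upper bounds for $f$ and $\frac12\|\mathcal P\|^2$, and use $\rho_k\eta_k^2=\gamma_k^3$. The result is

$$
\mathbb E_k\Phi'_{k+1}-\Phi_k\le-\eta_k\|d_k\|^2-\eta_kd_k^Tv_k+\mathbb E_k[\lambda_k^TR_k]+\gamma_k\omega_k\mu_kZ_k+M\gamma_k^3(\mu_k^2+Z_k^2).\tag{13}
$$

We next bound $\lambda_k^TR_k$. Convexity of $\frac12\|\mathcal P\|^2$ and Assumption 1 give

$$
p_k^T\big(c(x_{k+1})-c(x_k)\big)\le\tfrac12\phi(x_{k+1})^2-\tfrac12\phi(x_k)^2\le p_k^TJ_k\Delta_k+\tfrac L2\|\Delta_k\|^2.
$$

Thus $p_k^TR_k\le\frac L2\|\Delta_k\|^2$. Also $\|R_k\|\le\min\{\frac L2\|\Delta_k\|^2,2L\|\Delta_k\|\}$, so

$$
\mathbb E_k\|R_k\|\le M\eta_k\mu_k\min\{\eta_k\mu_k,1\}\le M\eta_k\mu_k\min\{\gamma_k\mu_k,1\}=M\gamma_k\omega_k\mu_k.
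$$

Writing $\lambda_k=\rho_kp_k+(\lambda_k-\rho_kp_k)$ and using (7), we obtain
$$\mathbb E_k[\lambda_k^TR_k]\le M\gamma_k^3\mu_k^2+M\gamma_k\omega_k\mu_kZ_k.$$

By (8), $\mu_k\le M(1+Z_k+\|d_k\|)$. Young's inequality and $\omega_k^2\le\gamma_k\omega_k$ therefore show that the terms in $\gamma_k\omega_k\mu_kZ_k$ sum to at most
$$\eta_k\|d_k\|^2+M\gamma_k\omega_k(1+Z_k^2).$$
Substitute this into (13). Using $\gamma_k\omega_k\le\gamma_k^3\mu_k$ and (11), we get

$$
\mathbb E\Phi'_{k+1}\le\mathbb E\Phi_k-\eta_k\mathbb E[d_k^Tv_k]+M\gamma_k^3+M\gamma_k\mathbb E[\omega_kZ_k^2].
$$

Finally,
$$\mathbb E[\Phi_{k+1}-\Phi'_{k+1}]=\frac{\rho_{k+1}-\rho_k}{2\rho_{k+1}^2}\,\mathbb E\|\lambda_{k+1}\|^2\le \frac{M\gamma_k}{k}\le M\gamma_k^3.$$
All the error terms are summable by (11). □

**Lemma 3.** Under Assumptions 1–4 and (11), the output of Algorithm 1 satisfies

$$
\mathbb E[\mathcal R(\hat x,\hat\lambda)]\le M\ell_KK^{-a},\qquad\text{where }\ \ell_K=1+\sum_{k=1}^K\eta_k\beta_k.
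$$

*Proof.* For $\|u\|\le1$, nonexpansiveness of $\Pi$ gives

$$
\|v_{k+1}-u\|^2\le\|v_k-u\|^2-2\beta_k\bar d_k^T(u-v_k)+\beta_k^2\|\bar d_k\|^2.
$$

The ratio $\eta_k/\beta_k$ is nonincreasing. So for any interval $W$ of indices with first element $s$, and simultaneously for all $\|u\|\le1$,

$$
\sum_{k\in W}\eta_k\bar d_k^T(u-v_k)\le\frac{\eta_s}{2\beta_s}\|v_s-u\|^2+\frac12\sum_{k\in W}\eta_k\beta_k\|\bar d_k\|^2.\tag{14}
$$

Take $s=1$ and $u=0=v_1$, and combine (14) with (9), (11) and (12). This gives $\mathbb E\Phi_k\le f(x_1)+M\ell_K$ for all $k\le K$. On the other hand, $\Phi_{K+1}\ge f(x_1)-L$. Summing (12) over the output blocks therefore yields

$$
\sum_{k=K-QT+1}^K\eta_k\mathbb E[d_k^Tv_k]\le M\ell_K.\tag{15}
$$

Every index in these blocks exceeds $K/2$. For such indices, $\eta_K\le\eta_k\le2\eta_K$ and $K^{-1/4}\le\beta_k\le2K^{-1/4}$.

For a block $W$, let $H_W=\sum_{k\in W}\eta_k$ and $d_W=H_W^{-1}\sum_{k\in W}\eta_kd_k$. Orthogonality of martingale differences gives
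$$\mathbb E\Big\|\sum_{k\in W}\eta_k(\bar d_k-d_k)\Big\|\le M\eta_K\sqrt T.$$
In (14), bound $\|v_s-u\|$ by 2, maximize over $u$, and take expectations. We find

$$
H_W\mathbb E\|d_W\|\le\sum_{k\in W}\eta_k\mathbb E[d_k^Tv_k]+M\eta_K\big(K^{1/4}+TK^{-1/4}+\sqrt T\big).
$$

Sum over the blocks and use (15), $H_W\ge T\eta_K$ and $QT\eta_K\ge K^a/4$. This gives

$$
\frac1Q\sum_W\mathbb E\|d_W\|\le M\ell_KK^{-a}+MK^{-1/4}.\tag{16}
$$

It remains to compare $\mathcal R$ with $\|d_W\|$. Fix $W$ and the corresponding pair $(\hat x,\hat\lambda)$. By (9), (11) and Minkowski's inequality, every $k\in W$ satisfies
$$(\mathbb E\|x_k-\hat x\|^2)^{1/2}\le MT\eta_K\le MK^{-1/4}.$$
Assumption 1 and the identity $\sum_i|[\lambda_k]_i[C_k]_i|=\gamma_k\|\lambda_k\|^2$ give

$$
\begin{aligned}
\|\nabla f(\hat x)+\nabla c(\hat x)^T\hat\lambda-d_W\|&\le\sum_{k\in W}\frac{\eta_k}{H_W}L\mu_k\|x_k-\hat x\|,\\
\sum_i|\hat\lambda_ic_i(\hat x)|&\le\sum_{k\in W}\frac{\eta_k}{H_W}\big(\gamma_k\mu_k^2+\gamma_k\mu_kZ_k+L\mu_k\|x_k-\hat x\|\big).
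\end{aligned}
$$

On $W$ we have $\gamma_k\le MK^{-3/8}$. By Cauchy–Schwarz and (11), both right-hand sides have expectation at most $MK^{-1/4}$. The same bound holds for $\mathbb E\phi(\hat x)$. Since $\hat\lambda_i\ge0$ for $i\in\mathcal I$ and $a\le1/4$, the claim follows from (16). □

### 2.4 Proof of the uniform bounds

**Lemma 4.** Assumptions 1–4 imply (11).

*Proof.* *Step 1: two recursions.* Inequality (8) implies
$$\|J_k^T\lambda_k\|^2\ge\sigma^2\|\lambda_k\|^2-2\sigma(\sigma+L)\|\lambda_k\|Z_k.$$
This follows by squaring if the right side of (8) is nonnegative, and it is trivial otherwise. With (7) and $\|\lambda_k\|^2\ge\mu_k^2-2\mu_k$, we get

$$
\rho_kp_k^TJ_kJ_k^T\lambda_k\ge\sigma^2\mu_k^2-M\mu_k(1+Z_k).
$$

Moreover, $|\rho_kp_k^TJ_k(\nabla f(x_k)+v_k)|\le MY_k\le M\mu_k(1+Z_k)$.

By Assumption 1, $\phi(x_{k+1})^2\le\phi(x_k)^2+2p_k^TJ_k\Delta_k+L\|\Delta_k\|^2$. Multiply by $\rho_k^2$ and use (9). For a fixed constant $M_1$, this gives the first inequality below, while (10) gives the second:

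$$
\rho_k^2\,\mathbb E_k\phi(x_{k+1})^2\le Y_k^2-\gamma_k(2\sigma^2-M_1\gamma_k)\mu_k^2+M_1\gamma_k\mu_k(1+Z_k),\tag{17}
$$

$$
\rho_k^2\,\mathbb E_k\|e_{k+1}\|^2\le Z_k^2-\omega_kZ_k^2+M_1\eta_k\mu_k^2.\tag{18}
$$

Set $A=(M_1+2)/\sigma^2$ and $M_2=AM_1$. Choose $k_*=k_*(L,\sigma,a)$ so that all $k\ge k_*$ satisfy

$$
M_1\gamma_k\le\sigma^2,\qquad A\gamma_k\le\tfrac12,\qquad\rho_k\ge M_2^2,\qquad k\eta_k\ge8,\qquad\tfrac8k\le\sigma^2\gamma_k\le1.
$$

Note that $\rho_{k+1}^2/\rho_k^2\le1+1/k$. By (7), (17) and (18),
$$\mathbb E[Y_{k+1}^2+Z_{k+1}^2]\le M\big(1+\mathbb E[Y_k^2+Z_k^2]\big)\quad\text{for all }k.$$
Since $\mathbb E[Y_1^2+Z_1^2]\le2L^2$, all these moments are finite, and they are at most $M$ for $k\le k_*$. From now on, let $k\ge k_*$.

*Step 2: the estimation error.* Define $U_k=Z_k^2+A\gamma_kY_k^2$. Add $A\gamma_k$ times (17) to (18), and use $\gamma_{k+1}\le\gamma_k$:

$$
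\tfrac k{k+1}\mathbb E_kU_{k+1}\le U_k-\omega_kZ_k^2-2\eta_k\mu_k^2+M_2\eta_k\mu_k(1+Z_k).
$$

The choice of $\omega_k$ gives $\eta_k\mu_k^2/\omega_k\le\mu_k+\mu_k^2/\rho_k$. Hence Young's inequality yields

$$
M_2\eta_k\mu_kZ_k\le\tfrac12\omega_kZ_k^2+\frac{M_2^2\eta_k^2\mu_k^2}{2\omega_k}\le\tfrac12\omega_kZ_k^2+\tfrac12M_2^2\eta_k\mu_k+\tfrac12\eta_k\mu_k^2.
$$

The terms linear in $\mu_k$ sum to at most $\frac12\eta_k\mu_k^2+M\eta_k$. Therefore

$$
\tfrac k{k+1}\mathbb E_kU_{k+1}\le U_k-\tfrac12\omega_kZ_k^2-\eta_k\mu_k^2+M\eta_k.\tag{19}
$$

By (7) and $A\gamma_k\le\frac12$, we have $U_k\le2Z_k^2+\mu_k^2$. Since $\omega_k\ge\eta_k$ and $k\eta_k\ge8$, (19) implies

$$
\mathbb EU_{k+1}\le(1+\tfrac1k)(1-\tfrac{\eta_k}4)\mathbb EU_k+M\eta_k\le(1-\tfrac{\eta_k}8)\mathbb EU_k+M\eta_k.
$$

Induction gives $\sup_k\mathbb EZ_k^2\le\sup_k\mathbb EU_k\le M$.

Returning to (19) and using $1/k\le\eta_k$, we obtain
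$$\tfrac12\mathbb E[\omega_kZ_k^2]\le\mathbb EU_k-\mathbb EU_{k+1}+M\eta_k.$$
Multiply by the nonincreasing weights $\gamma_k$ and sum. Since $U_k\ge0$ and $\sum_k\gamma_k^3<\infty$, the second bound in (11) follows.

*Step 3: the violation.* In (17), use
$$M_1\mu_k(1+Z_k)\le\tfrac{\sigma^2}2\mu_k^2+M(1+Z_k^2)\qquad\text{and}\qquad\mu_k^2\ge\tfrac12Y_k^2-Z_k^2.$$
Together with Step 2, this gives

$$
\mathbb EY_{k+1}^2\le(1+\tfrac1k)\big(1-\tfrac{\sigma^2\gamma_k}4\big)\mathbb EY_k^2+M\gamma_k\le\big(1-\tfrac{\sigma^2\gamma_k}8\big)\mathbb EY_k^2+M\gamma_k.
$$

Thus $\sup_k\mathbb EY_k^2\le M$. The bound on $\mathbb E\mu_k^2$ follows from (7). □

**Theorem 1.** Suppose Assumptions 1–4 hold, and let $a\in(0,1/4]$ and $k_0\in\mathbb N$. There is a constant $M=M(L,\sigma,a)$ such that Algorithm 1 satisfies

$$
\mathbb E[\phi(x_k)^2]+\mathbb E[\phi(w_k)^2]\le Mk^{a-1}\quad\text{and}\quad\mathbb E\|\lambda_k\|^2\le M\qquad\text{for all }k.
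$$

For every $K\ge\max\{4,k_0\}$, its output satisfies

$$
\mathbb E[\mathcal R(\hat x,\hat\lambda)]\le\begin{cases}MK^{-a},&a<1/4,\\ M\big(1+\log(K/k_0)\big)K^{-1/4},&a=1/4.\end{cases}
$$

In particular, for $\epsilon\in(0,1)$, $a=1/4$ and a suitable $k_0=K=\mathcal O(\epsilon^{-4})$, the output is $\epsilon$-stationary and

$$
\mathbb E\sum_{k=1}^K\big(\phi(x_k)^r+\phi(w_k)^r\big)=\mathcal O(\epsilon^{-4+3r/2})\qquad\text{for all }r\in[0,2].
$$

*Proof.* Lemma 4 gives the bounds for $x_k$ and $\lambda_k$. The bound for $w_k$ follows from $\phi(w_k)\le\phi(x_k)+L\|\Delta_k\|$ and (9).

Now apply Lemma 3. If $a<1/4$, then $\ell_K\le1+\sum_kk^{a-5/4}\le M$. If $a=1/4$, then $\ell_K\le5+\log(K/k_0)$.

The last claim follows from Jensen's inequality and $\sum_{k\le K}k^{-3r/8}\le4K^{1-3r/8}$. □

**Remark 2.** The constant $M$ does not depend on $n$, $m$ or $k_0$. It can be very large, because the first $k_*$ untuned iterations are bounded crudely. Our optimality claims concern only the dependence on $k$, $K$ and $\epsilon$.

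### 2.5 A matching lower bound

A *query* at $z$ returns $\nabla\bar f(z,\xi^f)$ for a fresh sample $\xi^f$. It also returns $\bar c(z,\xi^c)$ and $\nabla\bar c(z,\xi^c)$, where the algorithm may request either a fresh $\xi^c$ or any earlier one. An algorithm chooses its queries, stopping time and output measurably from its observations and a random seed. This model includes the methods of [1, 2], and Algorithm 1 makes $2K+1$ queries in it.

Let $\mathcal C$ be the class of instances, in all dimensions, that have one equality constraint, have $x_1=0$, and satisfy Assumptions 1–4 and (6) with $\sigma=1/2$ and $L=L_0$. Here $L_0$ is the absolute constant from Lemma 5.

The hard objective is a chain whose links are revealed by rare coin flips. This device, and the cutoff $\Theta_l$ below, are adapted from Carmon et al. [10] and Arjevani et al. [11]. We add a scalar coordinate $y$ that must travel a distance of order $1/\epsilon$ while the chain is explored. The feasible set varies randomly with $y$, so the algorithm has to keep learning it.

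**The objective.** Fix a $C^\infty$ function $\Gamma$ with $\Gamma=0$ on $(-\infty,0]$, $\Gamma=1$ on $[1,\infty)$, and $0\le\Gamma'\le2$. Define

$$
\chi(y)=\Gamma(5-|y|),\qquad h(y)=\int_0^y\Gamma(\tau)\Gamma(7-\tau)\,d\tau,\qquad\langle u\rangle=\sqrt{1+\|u\|^2}.
$$

Then $0\le h\le7$ and $0\le h'\le1$. Moreover, $h'=1$ on $[1,6]$ and $h'=0$ outside $(0,7)$.

Let $N$ be a positive multiple of 20 and let $D\in\mathbb N$. The variable is $z=(x,y,t)\in(\mathbb R^D)^{N^2}\times\mathbb R\times\mathbb R$, and we write $u=Nx=(u_1,\dots,u_{N^2})$. Each link $l\in[N^2]$ has a *key* $\iota_l\in[D]$ and belongs to the *group* $j_l=\lceil l/N\rceil$. With the conventions $\theta_0=1$ and $\theta_{N^2+1}=0$, set

$$
\theta_l=[u_l]_{\iota_l}-\tfrac14\langle u_l\rangle,\qquad g_l=\Gamma(\theta_{l-1})\chi(y-j_l)+\Gamma(\theta_{l+1}),\qquad H_l=h(\theta_l+2g_l),
$$

$$
G=N\langle y\rangle-2\sum_l\Gamma(\theta_l-1)\,h(y-j_l+3),\qquad F=\sum_l\big(\langle u_l\rangle-4H_l\big)+66\,G.
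$$

Let $\Theta_l=\Gamma\big(1-\sum_{i\ge l}(\theta_i^+)^2\big)$, where $\theta^+=\max\{\theta,0\}$. For a Bernoulli variable $B$ with mean $N^{-2}$, define

$$
f=N^{-2}F,\qquad\bar f(\cdot,B)=N^{-2}\Big(F-4(N^2B-1)\sum_l\Theta_lH_l\Big).\tag{20}
$$

**The constraint.** For $s\in\mathbb R^N$, with indices taken modulo $N$, let
$$\psi_s(y)=s_i+(s_{i+1}-s_i)\Gamma(y-i)\qquad\text{for }y\in[i,i+1),\ i\in\mathbb Z.$$
For $\xi\sim\mathcal N(0,I_N)$, define

$$
c(z)=t-\chi(t)\psi_s(y),\qquad\bar c(z,\xi)=t-\chi(t)\psi_{s+\xi}(y).\tag{21}
$$

**Lemma 5.** There is an absolute constant $L_0$ such that the following hold for all $N$, $D$, all keys, and all $s$ with $\|s\|_\infty\le1/4$.

1. The instance (20)–(21) belongs to $\mathcal C$.
2. $\phi(z)\ge\min\{|t-\psi_s(y)|,1\}$ for every $z$.
3. If $\theta_{N^2}(z)<1$, then $\|\nabla f(z)+\nabla c(z)^T\lambda\|\ge3/(40N)$ for every $\lambda$.

The proof is in Appendix A.

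Let the keys be independent and uniform. Consider an algorithm that makes $K\le\bar K$ queries $z_k=(x_k,y_k,t_k)$, where $\bar K$ is deterministic. Let $z_{K+1}$ be its output, and let $B_k$ be the coin used in query $k$.

Define a counter, starting from $S_0=0$. Query $k$ is *useful for group $j$* if $S_{k-1}<N^2$, link $S_{k-1}+1$ belongs to group $j$, and $|y_k-j|<5$. Put $S_k=S_{k-1}+B_k$ if the query is useful, and $S_k=S_{k-1}$ otherwise. A *guess* occurs if $\theta_l(z_k)>0$ for some $k\le K+1$ and some $l>S_{k-1}$.

**Lemma 6.** The probability of a guess is at most $16N^2(\bar K+1)/D$.

*Proof.* Consider a simulated run in which query $k$ is answered after replacing $\theta_l$ by the constant $-4$ for all links $l>S_k$. This makes the corresponding $H_l$ identically zero.

We claim that the simulated and true answers agree whenever $\theta_l(z_k)\le0$ for all $l>S_{k-1}$. For these $l$, the functions $\Gamma(\theta_l)$, $\Gamma(\theta_l-1)$ and $(\theta_l^+)^2$ vanish at $z_k$ together with their gradients. Also $\Theta_l=1$ and $\nabla\Theta_l=0$ there. So the only possible difference is the contribution $-4B_k\nabla H_l$ of a link $l>S_k$. There are two cases.

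* If $l\ge S_{k-1}+2$, then $g_l=0$.
* If $l=S_{k-1}+1>S_k$, then either $B_k=0$, or $\chi(y_k-j_l)=0$ and again $g_l=0$.

When $g_l=0$, we have $h'(\theta_l+2g_l)=0$. The contribution therefore vanishes, which proves the claim. By induction, the two runs coincide unless the simulated run contains a guess.

Fix $l$ and all randomness except $\iota_l$. In the simulated run, the points $z_k$ with $S_{k-1}<l$ do not depend on $\iota_l$. Any vector $u_l$ has fewer than 16 coordinates exceeding $\langle u_l\rangle/4$. Thus link $l$ is guessed with probability at most $16(\bar K+1)/D$. Summing over $l$ completes the proof. □

An algorithm may use queries in one interval of $y$ to learn about the neighboring intervals. The next lemma limits what it can gain in this way.

**Lemma 7.** Let $\nu>0$ and $i_1,\dots,i_K\in\mathbb Z/N\mathbb Z$. Let $m_k$ be the number of indices $k'<k$ with $i_{k'}\in\{i_k-1,i_k,i_k+1\}$. If at least $N'$ residues each occur at least $\nu$ times, then

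$$
\sum_{k=1}^K\frac1{\nu+m_k}\ge N'\log\frac43.
$$

*Proof.* Let $q_i$ be the current number of occurrences of $i$, and set

$$
\Psi=\sum_i\big[\log(\nu+q_i+q_{i+1})-\log(\nu+q_i)\big].
$$

Initially $\Psi=0$. When $i_k=i$ arrives, convexity of $\tau\mapsto1/\tau$ bounds the change in $\Psi$:

$$
\int_{\nu+q_i}^{\nu+q_i+1}\Big(\frac1{\tau+q_{i-1}}+\frac1{\tau+q_{i+1}}-\frac1\tau\Big)d\tau\le\int_{\nu+q_i}^{\nu+q_i+1}\frac{d\tau}{\tau+q_{i-1}+q_{i+1}}\le\frac1{\nu+m_k}.
$$

At the end, the arithmetic–geometric mean inequality gives

$$
\Psi=\sum_i\log\frac{\nu+q_i+q_{i+1}}{\sqrt{(\nu+q_i)(\nu+q_{i+1})}}\ge\sum_i\log\frac{2(\nu+q_i+q_{i+1})}{2\nu+q_i+q_{i+1}}.
$$

Every term of the last sum is nonnegative. It is at least $\log\frac43$ when $q_i\ge\nu$. □

**Theorem 2.** There are absolute constants $c_0,\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$. Suppose that, on every instance of $\mathcal C$, a randomized algorithm stops almost surely and returns an $\epsilon$-stationary point. Then on some instance of $\mathcal C$ its query points satisfy

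$$
\mathbb E\sum_k\min\{\phi(z_k)^2,\epsilon^3\}\ge\frac{c_0}\epsilon.\tag{22}
$$

On that instance, $\mathbb E\sum_k\phi(z_k)^r\ge c_0\epsilon^{-4+3r/2}$ for all $r\in[0,2]$. For $r=0$, the sum is understood as the number of queries.

*Proof.* Let $N$ be the largest multiple of 20 that is at most $1/(120\epsilon)$. By taking $\epsilon_0$ small, we may assume that $N$ is large and $N\ge1/(240\epsilon)$. Set

$$
\nu=N^3/160,\qquad\bar K=\lceil\nu e^N\rceil,\qquad D=128N^2(\bar K+1).
$$

Draw the keys uniformly and, independently, draw $s\sim\mathcal N(0,\nu^{-1}I_N)$. Run the algorithm on (20)–(21). If it reaches $\bar K$ queries, stop it with output $0$. Let $K$ be the number of queries made.

Put $i_k=\lfloor y_k\rfloor\bmod N$, define $m_k$ as in Lemma 7, and let

$$
V_k=\frac1{2(\nu+m_k)}.
$$

*Step 1: with probability at least $1/2$, we have $\sum_{k\le K}V_k\ge N/140$.* Each of the following four events has probability at most $1/8$.

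* $\|s\|_\infty>1/4$. By Chebyshev's inequality, this has probability at most $16N/\nu=2560/N^2$.
* A guess occurs. This is Lemma 6.
* $\|s\|_\infty\le1/4$, $K<\bar K$, and the output has $\theta_{N^2}<1$. By Lemma 5 and Markov's inequality, this has probability at most $40N\epsilon/3\le1/9$.
* At least $N/2$ groups are *fast*, meaning that $N$ of their first $10\nu$ useful queries have $B_k=1$. Usefulness is decided before the coin is drawn, so the expected number of such successes in one group is at most $10\nu/N^2=N/16$. Each group is therefore fast with probability at most $1/16$, and Markov's inequality gives the bound $1/8$.

Suppose that none of these events occurs. If $K=\bar K$, then $m_k\le k-1$ gives
$$\sum_kV_k\ge\tfrac12\log(\bar K/\nu)\ge N/2.$$

If $K<\bar K$, the output has $\theta_{N^2}\ge1$. Since there is no guess, $S_K=N^2$. Every group then has $N$ successes, so at least $N/2$ groups have at least $10\nu$ useful queries.

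The useful queries of group $j$ have residues among $j-5,\dots,j+4$. For each of those groups, one of these ten residues occurs at least $\nu$ times. A residue serves at most ten groups, so at least $N/20$ residues occur at least $\nu$ times. Lemma 7 gives
$$\sum_kV_k\ge\tfrac N{40}\log\tfrac43\ge N/140.$$

*Step 2: query $k$ costs a constant multiple of $V_k$.* The constraint part of the answer at a point with residue $i$ is determined by the two numbers $s_i+\xi_i$ and $s_{i+1}+\xi_{i+1}$. Let $\mathcal G_k$ be the $\sigma$-algebra generated by these numbers for the queries before $k$, together with the keys, all coins and the seed. It determines whether query $k$ is made, and it determines $z_k$ and $V_k$.

Choosing the observed coordinates adaptively does not change their likelihood as a function of $s$. Given $\mathcal G_k$, the coordinates $s_i$ are therefore independent Gaussians. The inverse variance of $s_i$ is $\nu$ plus the number of distinct observations of $s_i$. For $i\in\{i_k,i_k+1\}$, this is at most $\nu+m_k$.

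The value $\psi_s(y_k)$ is a convex combination of these two coordinates. Hence $t_k-\psi_s(y_k)$ is conditionally Gaussian with variance at least $V_k$. Whatever its mean, its square is at least $V_k$ with conditional probability at least $\mathbb P(|\mathcal N(0,1)|\ge1)>0.3$.

*Step 3: conclusion.* Let $I_k$ be the indicator that $k\le K$ and $\sum_{k'<k}V_{k'}<N$. It is $\mathcal G_k$-measurable. Define

$$
X=\sum_kI_k\min\{(t_k-\psi_s(y_k))^2,V_k\}.
$$

Then $X\le N+1$, and Steps 1 and 2 give
$$\mathbb EX\ge0.3\,\mathbb E\sum_kI_kV_k\ge N/1000.$$
The event $\|s\|_\infty>1/4$ contributes at most $2560(N+1)/N^2$ to this expectation. For large $N$, some fixed choice of keys and of $s$ with $\|s\|_\infty\le1/4$ therefore has $\mathbb EX\ge N/2000$.

We have $V_k\le80/N^3\le\min\{1,\,80\cdot240^3\epsilon^3\}$. Part 2 of Lemma 5 now gives (22) for this instance. Removing the cutoff at $\bar K$ can only increase the sum.

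The final assertion follows from $\min\{\phi^2,\epsilon^3\}\le\phi^r\epsilon^{3-3r/2}$. □

Call a pair $(a,b)$ with $a>0$ *attainable* if there is a constant $M'$ with the following property. For every large $K$, some algorithm makes a fixed number of queries, at most $K$, and on every instance of $\mathcal C$:

* it has $\mathbb E[\phi(z_k)^2]\le M'k^{-b}$ at every query; and
* it returns an $M'K^{-a}$-stationary point.

**Corollary 1.** The pair $(a,b)$ is attainable if and only if $a\le1/4$ and $a+b\le1$.

*Proof.* Sufficiency follows from Theorem 1, with $k_0$ equal to the number of iterations. For necessity, apply Theorem 2 with $\epsilon=M'K^{-a}$. The case $r=0$ gives $K=\Omega(K^{4a})$, so $a\le1/4$. The case $r=2$ gives $\sum_{k\le K}k^{-b}=\Omega(K^a)$, so $b\le1-a$. □

**Remark 3.** Replacing $c=0$ by the two inequalities $\pm c\le0$ leaves $\phi$ unchanged. After enlarging $L_0$, Theorem 2 therefore also holds for problems with two inequality constraints.

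The dimension in the proof is exponential in $1/\epsilon$ because the number of queries is unrestricted. If that number has a bound that is polynomial in $1/\epsilon$ and independent of the dimension, one can take $\bar K$ just above this bound. The dimension is then polynomial. We make no lower-bound claim in fixed dimension.

## A Properties of the hard instance

This appendix proves Lemma 5. All constants hidden in $\mathcal O(\cdot)$ are absolute.

**The constraint.** If $\|s\|_\infty\le1/4$, then $|\psi_s|\le1/4$ and $|\psi_s'|\le1$. Hence
$$\partial_tc\in[\tfrac12,\tfrac32],\qquad\|\nabla c\|\le2,\qquad\phi(0)\le\tfrac14.$$
In particular, Assumption 4 holds with $\sigma=1/2$.

The Hessian of $c$ is bounded and vanishes for $|t|\ge5$. It follows that $\frac12\phi^2=\frac12c^2$ has a bounded Hessian.

At each point, the noise $\chi(t)\psi_\xi(y)$ and its gradient are linear combinations of two standard Gaussians with bounded coefficients. This gives Assumption 3 for the constraint. Integrating $\nabla\bar c$ along a segment gives (6).

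For $|t|\le4$ we have $c=t-\psi_s(y)$, and for $|t|>4$ we have $|c|>1$. This proves part 2.

**Regularity of the objective.** Apart from $66N\langle y\rangle$, each summand of $F$ involves at most three consecutive blocks $u_l$ and has bounded first and second derivatives. At any point, only $\mathcal O(N)$ summands have a nonzero derivative involving $y$. Therefore

$$
\|\nabla^2_{uu}F\|=\mathcal O(1),\qquad\|\nabla_uF\|+|\partial_yF|+\|\nabla_u\partial_yF\|+|\partial_y^2F|=\mathcal O(N).
$$

Since $h$ and $\Gamma$ are bounded and $\langle\cdot\rangle$ is minimized at zero, $F(0)-\inf F=\mathcal O(N^2)$. Thus $f=N^{-2}F(Nx,y)$ has a bounded gradient, a bounded Hessian and a bounded initial gap.

**Variance of the objective gradient.** The function $\bar f$ is continuously differentiable, and both $\bar f$ and $\nabla\bar f$ are unbiased. Let $E=\sum_l\Theta_lH_l$. Since $\mathbb E(N^2B-1)^2\le N^2$, it suffices to show that $\|\nabla_uE\|=\mathcal O(1)$ and $|\partial_yE|=\mathcal O(N)$. The second bound follows as above.

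For the first bound, let $l_0\in[N^2+1]$ be the least index with $\sum_{i\ge l_0}(\theta_i^+)^2<1$. For $l<l_0$, both $\Theta_l$ and its gradient vanish. For $l\ge l_0$, we have $\|\nabla_u\Theta_l\|\le5$.

The inequalities $\Gamma(\tau)\le2\tau^+$, $h'(\tau)\le2\tau^+$ and $h(\tau)\le(\tau^+)^2$ give

$$
H_l+\|\nabla_uH_l\|^2=\mathcal O\big((\theta_{l-1}^+)^2+(\theta_l^+)^2+(\theta_{l+1}^+)^2\big).
$$

These quantities sum to $\mathcal O(1)$ over $l>l_0$, and the single term $l=l_0$ is bounded. Each $\nabla_uH_l$ is supported on three consecutive blocks. Hence both $\sum_lH_l\nabla_u\Theta_l$ and $\sum_l\Theta_l\nabla_uH_l$ have norm $\mathcal O(1)$. This completes part 1.

**Absence of stationary points.** We first show that

$$
g_l\ge1\ \text{ and }\ \theta_l<2\quad\Longrightarrow\quad\|\nabla_{u_l}F\|\ge3/8.\tag{23}
$$

Let $b=u_l/\langle u_l\rangle$, and let $e$ be the coordinate vector with index $\iota_l$. With the terms $\langle u_l\rangle$ held fixed, $F$ is nonincreasing in each $\theta_l$. Thus

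$$
\nabla_{u_l}F=b-\kappa\,(e-b/4)\qquad\text{for some }\kappa\ge4h'(\theta_l+2g_l)\ge0.
$$

Since $g_l\le2$, we have $\theta_l+2g_l<6$. If $\theta_l+2g_l\ge1$, then $\kappa\ge4$, and the norm is at least $4\cdot\frac34-1=2$.

Otherwise $\theta_l<-1$, which means $b^Te<\frac14-1/\langle u_l\rangle$. Since $\|b\|^2=1-1/\langle u_l\rangle^2$, we obtain
$$b^T(b-e)\ge\tfrac34\qquad\text{and}\qquad(e-b/4)^T(b-e)\le0.$$
So $(\nabla_{u_l}F)^T(b-e)\ge3/4$. Because $\|b-e\|\le2$, this proves (23).

Now suppose that $\theta_{N^2}<1$ and $\|\nabla_uF\|<3/8$. Let $l_*\in\{0,\dots,N^2-1\}$ be the largest index with $\theta_{l_*}\ge1$, and let $j$ be the group of link $l_*+1$.

Backward induction with (23) gives $\theta_l\ge2$ for $1\le l<l_*$. Applying (23) to link $l_*+1$ gives $\chi(y-j)<1$, so $|y-j|>4$. There are three cases.

* If $y>j+4$, then $h'(y-j_l+3)=0$ for $j_l\le j$, and $\Gamma(\theta_l-1)=0$ for $j_l>j$. Hence $\partial_yG=Ny/\langle y\rangle\ge N/2$.
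* If $y\le-1$, then $\partial_yG\le Ny/\langle y\rangle\le-N/2$.
* If $-1<y<j-4$, consider the group $i=\lfloor y\rfloor+2\in[1,j-2]$. All its links have $\theta_l\ge2$, and $h'(y-i+3)=1$. Hence $\partial_yG\le N-2N=-N$.

At most two groups $i$ have $\chi'(y-i)\ne0$, so $|\partial_y\sum_l4H_l|\le32N$. In every case, $|\partial_yF|\ge33N-32N=N$.

We conclude that $\|\nabla f\|\ge3/(8N)$ whenever $\theta_{N^2}<1$.

Finally, let $R=\|\nabla f+\nabla c^T\lambda\|$. The objective does not depend on $t$, so the $t$-component gives $|\lambda|\le2R$. Therefore $\|\nabla f\|\le R+2|\lambda|\le5R$, which proves part 3. □
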